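# SETH-Tight Running Time Thresholds for the Bi-Criteria Multiple Knapsack Problem with Grouped Items

Claude

*Autonomous unpublished manuscript*

In the multiple knapsack problem with grouped items, $n$ items form $k$ groups, and a group earns its reward only if all its items are placed in the $m$ knapsacks. Castillo-Zunino and Keskinocak reach the optimal reward in pseudo-polynomial time while overloading each knapsack by at most $1/2$ of the largest capacity, or $1/3$ if capacities are equal. Assuming the Strong Exponential Time Hypothesis (SETH), we determine the power of $m$ that every smaller constant overload costs. For each fixed integer $d\ge1$, time $\tilde O(n+k^{O(1)}m^d)$ suffices for overload $1/(d+1)$, and for overload $1/(2d+1)$ with equal capacities. Under SETH, no smaller constant is achievable even in time $k^{O(1)}(n+m)^{d+1-\varepsilon}$. We also show, without any complexity assumption, that these two fractions cannot be beaten by a relaxation with $d+1$ knapsack constraints whose coefficients depend only on an item's weight and the capacities.

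## 1 Introduction

The *Multiple Knapsack Problem with Grouped Items* (GMKP) asks for a most valuable set of groups whose items fit in a given set of knapsacks. In its bi-criteria version (bi-GMKP), capacities may be exceeded. Castillo-Zunino and Keskinocak [6] motivate this version by patient scheduling, where a group is a course of treatment, a knapsack is a day, and excess load is overtime. This paper asks how much running time a given limit on overtime requires if no reward may be lost.

With strict capacities, GMKP has no constant-factor approximation unless P = NP [7]. Chen and Zhang [7] and Adany et al. [2] therefore restrict the size of the groups. The algorithms of [6] allow arbitrary groups and achieve the optimal reward. Their overload is at most $\beta$ times the largest capacity, where $\beta=1/2$ in general and $\beta=1/3$ for equal capacities. The examples in [6] show that these constants are tight for those algorithms, but they do not constrain other algorithms.

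Any fixed $\beta>0$ can be reached in polynomial time by a routine method: round the weights as Hochbaum and Shmoys do [11], and let a dynamic program count the items of each rounded weight. The exponent of this method has order $\beta^{-1}\log\beta^{-1}$. We show that, under SETH and allowing a factor polynomial in $k$, the optimal exponent is

$$\left\lceil \frac1\beta\right\rceil-1\quad\text{in general},\qquad \left\lceil\frac{1-\beta}{2\beta}\right\rceil\quad\text{for equal capacities},$$

for every $\beta$ below the constants of [6]. At those constants, linear dependence on $m$ suffices. Thus $1/2$ and $1/3$ are the first terms of two sequences of thresholds, $1/2,1/3,1/4,\dots$ and $1/3,1/5,1/7,\dots$. Passing below each threshold costs one more factor of $m$.

The lower bound starts from the hardness of Subset Sum proved by Abboud, Bringmann, Hermelin and Shabtay [1]. Its first step, from numbers to vectors, is known: Bringmann, Dürr and Węgrzycki [5, Theorem 2.1] give the tight bound for Vector Subset Sum, sharpening the multidimensional knapsack bound of Doron-Arad, Kulik and Manurangsi [8]. We encode vectors in knapsacks of small capacity. Most of the work goes into the matching algorithm, whose main ingredient is an exchange argument that changes at most one item per knapsack. The algorithm also borrows three standard tools: integer programs over configurations in fixed dimension [3, 12], rounding to quantiles [10], and random splitting of a solution into blocks [4].

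Section 2 gives definitions and a summary. Section 3 proves the running time lower bound. Sections 4 and 5 match it for general and equal capacities. Section 6 gives the unconditional bound for relaxations, and Section 7 concludes.

## 2 GMKP and bi-GMKP Definitions

An instance has $m\ge2$ knapsacks with capacities $c_i$, the largest being $c_{\max}$. It has $n$ items with weights in $(0,c_{\max}]$, partitioned into groups $G_1,\dots,G_k$ with positive rewards. For a set $S$ of groups, $p(S)$ is its total reward and $w(S)$ is its total weight. A collection of items *fits* if it can be assigned without exceeding any capacity. Let $v^*$ be the largest reward of a set of groups whose items fit.

**Definition 1.** A **$(1,\beta)$-approximation algorithm** returns a set $S$ with $p(S)\ge v^*$ and assigns its items so that each knapsack $i$ has load at most $c_i+\beta c_{\max}$. A randomized algorithm must always meet the load bound, and must meet the reward bound with probability at least $9/10$.

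Input numbers are integers that fit in a machine word. The integer $d$ and the number $\beta$ are constants, and $\tilde O$ hides a power of $\log(n+m)$. All hidden constants, including exponents, may depend on $d$ and $\beta$. Throughout,

$$q=\begin{cases}d+1&\text{in the general case},\\ 2d+1&\text{for equal capacities}.\end{cases}$$

SETH states that for every $\varepsilon>0$ there is a clause width for which satisfiability on $r$ variables has no $O(2^{(1-\varepsilon)r})$-time algorithm. We assume it for randomized algorithms as well.

**Table 1: Overload at optimal reward**

| Result | Running time | General case | Equal capacities |
|---|---|---|---|
| KP relaxation [6] | $\tilde O(n\sum c_i)$ | $1$ | $1$ |
| 2mKP relaxation [6] | $\tilde O(nm\sum c_i)$ | $1/2$ | $1/2$ |
| 3mKP relaxation [6] | $\tilde O(nm^2\sum c_i)$ | $1/2$ | $1/3$ |
| Theorems 2 and 3, deterministic | $\tilde O(n+k^{O(1)}m^d)$ | $\frac1{d+1}$ | $\frac1{2d+1}$ |
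| Theorems 2 and 3, randomized | $\tilde O(n+km^d)$ | any $\beta>\frac1{d+1}$ | any $\beta>\frac1{2d+1}$ |
| Theorem 1, impossible under SETH | $k^{O(1)}(n+m)^{d+1-\varepsilon}$ | any $\beta<\frac1{d+1}$ | any $\beta<\frac1{2d+1}$ |

## 3 Subset Sum Based Lower Bound for bi-GMKP

Let $d\ge0$. Put $s_j=j$ for $1\le j\le d$, and $s_{d+1}=q$.

**Definition 2.** For $\tau\in\mathbb Z_{\ge0}^{d+1}$, the **frame** $F(\tau)$ is defined as follows.

- In the general case, it has $\tau_j$ knapsacks of capacity $s_j$ for each $j$.
- For equal capacities, it has $\sum_j\tau_j$ knapsacks of capacity $q$, together with $\tau_j$ **blocking items** of weight $q-j$ for each $j\le d$.

For $x\in\mathbb Z_{\ge0}^{d+1}$, the collection $X(x)$ consists of the blocking items, if any, and $x_j$ items of weight $s_j$ for each $j$.

**Lemma 1.** *The collection $X(\tau)$ fits in $F(\tau)$. If $X(x)$ fits in $F(\tau)$, then*

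$$\sum_j s_j^a x_j\le\sum_j s_j^a\tau_j\qquad\text{for every integer }a\ge1.\tag{1}$$

*For $a=2$, equality holds only if $x=\tau$.*

*Proof of Lemma 1:* Blocking items weigh at least $d+1>q/2$, so they occupy different knapsacks. In both cases, exactly $\tau_j$ knapsacks therefore have room $s_j$ for the other items. This proves the first claim.

The weights placed in room $s$ satisfy $\sum w^a\le(\sum w)^a\le s^a$. Summing over knapsacks gives (1). For $a=2$, equality requires each room $s$ to hold a single item of weight $s$. ∎

We use the following result [1, Theorem 1.1]: *under SETH, for every $\varepsilon>0$ there is a $\delta>0$ such that Subset Sum with $r$ positive integers and target $T$ cannot be solved in time $O(T^{1-\varepsilon}2^{\delta r})$.*

**Theorem 1.** *Assume SETH. Let $d\ge1$ and $\varepsilon>0$. There is a $\delta>0$ such that no $(1,\beta)$-approximation algorithm runs in time $O((n+m)^{d+1-\varepsilon}2^{\delta k})$ if* (i) *$\beta<1/(d+1)$, or* (ii) *$\beta<1/(2d+1)$ and the algorithm is restricted to equal capacities. This holds even for integer weights and capacities of at most $q$.*

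*Proof of Theorem 1:* We may assume $\varepsilon\le1$. Take a Subset Sum instance with $r$ numbers in $[1,T]$, and let $Z=\lfloor T^{1/(d+1)}\rfloor+1$. Write the numbers in base $Z$ as digit vectors $x^1,\dots,x^r\in\mathbb Z_{\ge0}^{d+1}$. Let $T_1,\dots,T_{d+1}$ be the digits of $T$, least significant first.

A subset sums to $T$ if and only if its digit vectors sum to a nonnegative vector $\tau$ of the form

$$\tau_j=T_j+Z\kappa_j-\kappa_{j-1},$$

where $\kappa_0=\kappa_{d+1}=0$ and the carries $\kappa_1,\dots,\kappa_d$ lie in $\{0,\dots,r-1\}$. There are at most $r^d$ such vectors, and their entries are below $rZ$.

Consider each $\tau$ in turn. Discard every $x^l$ that exceeds $\tau$ in some coordinate, and skip $\tau$ if none remains. Double $\tau$ and the remaining vectors, which ensures $m\ge2$. Build an instance on $F(\tau)$ as follows.

- Group $l$ has $x^l_j$ items of weight $s_j$ for each $j$, and reward $\sum_j s_j^2x_j^l$.
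- The blocking items, if any, form one more group, whose reward exceeds all other rewards together.

The blocking group fits on its own, so every optimal solution contains it. By Lemma 1, the other groups of an optimal solution earn $\sum_j s_j^2\tau_j$ exactly when some subset of the vectors sums to $\tau$.

All loads are integers and $\beta c_{\max}\le\beta q<1$. A $(1,\beta)$-approximate solution therefore exceeds no capacity and is optimal. So the algorithm decides Subset Sum, with one-sided error if it is randomized.

Each instance has $n+m=O(rZ)$ and $k\le r+1$. The total time is

$$O\big(r^d(rZ)^{d+1-\varepsilon}2^{\delta r}\big)=O\big(T^{1-\varepsilon/(d+1)}2^{2\delta r}\big).$$

For small enough $\delta$, this contradicts [1]. ∎

Since these instances have constant capacities, the bound also applies to pseudo-polynomial algorithms.

## 4 Dynamic Programming Based Approximation Algorithm for bi-GMKP

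The algorithm counts items exactly in only $d$ wide ranges of weights. It counts them in narrow ranges only up to a small relative error, which costs a polylogarithmic factor. We show that the resulting discrepancies can be spread over the knapsacks, one per knapsack.

Let $d\ge1$, scale so that $c_{\max}=1$, and put $u=1/q$. We may assume that $\beta$ is rational and $u\le\beta\le1$. Lemmas 2–5 hold for both values of $q$.

### 4.1 Types, Bands and Thresholds

An item is **light** if it weighs at most $u/2$, and **heavy** otherwise. Choose a constant $\eta>0$ such that $u/(2\eta)$ is an integer and $2q\eta\le u$. If $\beta>u$, also require $2q\eta\le\beta-u$.

- A **type** is an interval $(j\eta,(j+1)\eta]$, with $j$ an integer, contained in $(u/2,1]$.
- For $0\le b<q$, **band** $b$ consists of the types contained in $(bu,(b+1)u]$.
- A **configuration** is a multiset of fewer than $2q$ types.

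In a knapsack that is not overloaded, the types of the heavy items form a configuration. Let $\Gamma$ be the number of configurations, which is at least the number of types. Put

$$\gamma=\frac1{200q^3\Gamma^4}.$$

For a set $S$ of groups, let $n_t(S)$ and $N_b(S)$ count its items of type $t$ and of band $b$. For the analysis, fix an optimal set $S^*$ and a feasible assignment of its items. Let $x_C$ be the number of knapsacks with configuration $C$ in this assignment.

**Definition 3.** A **threshold vector** $\theta$ specifies a number $\theta_{C,t}\in t$ for every configuration $C$ and type $t\in C$. Let $n_{C,t}(S)$ count the items of $S$ of type $t$ that weigh at most $\theta_{C,t}$.

A knapsack with configuration $C$ is **safe** if, for every $t\in C$, all its items of type $t$ weigh at least $\theta_{C,t}-(\beta-u)/(2q)$. The vector $\theta$ is **suitable** if, for every $C$,

- (a) at least half of the knapsacks with configuration $C$ are safe, and
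- (b) $n_{C,t}(S^*)\ge x_C/(8q)$ for every $t\in C$.

**Lemma 2.** (i) *If $\beta>u$, the right endpoints of the types form a suitable vector.* (ii) *If $\beta=u$, one can list $\tilde O(k^{O(1)})$ vectors, at least one of them suitable, in time $\tilde O(n+k^{O(1)})$.*

*Proof of Lemma 2:* (i) Every knapsack is safe because $\eta\le(\beta-u)/(2q)$. Also $n_{C,t}(S^*)=n_t(S^*)\ge x_C$.

(ii) Use right endpoints when $x_C=0$. Otherwise, for $t\in C$, record the lightest weight of type $t$ in each of the $x_C$ knapsacks. Let $\theta_{C,t}$ be the $\lceil x_C/(4q)\rceil$-th smallest recorded weight. Each type then makes fewer than $x_C/(4q)$ knapsacks unsafe, so (a) holds. Moreover, $n_{C,t}(S^*)\ge x_C/(4q)$.

Call a number a *candidate* if it is a right endpoint, or if it is the weight of the 1st, 2nd, 4th, 8th, … lightest item of some type in some group. There are $\tilde O(k)$ candidates. Lower $\theta_{C,t}$ to the largest candidate in $t$ that does not exceed it. One exists, since some item of type $t$ weighs at most $\theta_{C,t}$.

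In every group, at least half of the items counted by $n_{C,t}$ remain counted, so (b) holds. Safe knapsacks remain safe. It therefore suffices to list all threshold vectors made of candidates. ∎

### 4.2 Item Assignment

Given $\theta$, round each heavy weight up to the nearest threshold or right endpoint. Rounding does not change its type.

**Definition 4.** A set $S$ **passes** if

- (T1) its rounded heavy items can be assigned with loads at most $c_i+\beta$, and
- (T2) its original weight satisfies $w(S)\le\sum_i c_i+mu/2$.

**Lemma 3.** (i) *After $O(m)$ preprocessing, a set can be tested in time $\tilde O(1)$, given its weight and its number of items of each rounded weight.* (ii) *All items of a passing set can be assigned with loads at most $c_i+\beta$ in time $\tilde O(n+m)$.*

*Proof of Lemma 3:* (i) There are $O(1)$ rounded weights, all above $u/2$. Hence only $O(1)$ multisets of them have total at most $2$. Classify the knapsacks by which of these multisets have total at most $c_i+\beta$. Condition (T1) becomes an integer program with one variable for each kind of knapsack and each multiset it admits. This program has $O(1)$ variables and constraints, so Lenstra's algorithm [12] solves it in time polynomial in its $O(\log(n+m))$ bits.

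(ii) Place the heavy items as in (T1). Add each light item to a knapsack that minimizes load minus capacity. By (T2), this minimum is always at most $u/2$, so the overload after the addition is at most $u\le\beta$. ∎

**Definition 5.** The **profile** $v(S)$ is the vector of all counts $n_t(S)$ and $n_{C,t}(S)$, together with

$$W(S)=\sum_{G_l\in S}\lceil k\,w(G_l)/\gamma\rceil.$$

The set $S$ is **close** if $(1-\gamma)v(S^*)\le v(S)\le(1+\gamma)v(S^*)$ in every coordinate.

**Definition 6.** A **template** assigns weights from $(u/2,1]$, called **slots**, to the knapsacks without exceeding any capacity. Configurations and safety are defined for slots as for items. For every $C$, we require that at least half of the $x'_C$ knapsacks with configuration $C$ are safe, and that

$$|x'_C-x_C|\le2\Gamma\gamma x_C.\tag{2}$$

The template **matches** $S$ if it has exactly $N_b(S)$ slots in each band $b\ge1$.

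**Lemma 4.** *If $\theta$ is suitable, $S$ is close, and some template matches $S$, then $S$ passes.*

*Proof of Lemma 4:* Since $w(S^*)\le\sum_i c_i\le m$, we have

$$w(S)\le\frac\gamma kW(S)\le(1+\gamma)\big(w(S^*)+\gamma\big)\le\sum_i c_i+3\gamma m.$$

This gives (T2). We prove (T1) in four steps.

*Reserving knapsacks.* Let $n'_t$ be the number of slots of type $t$. By (2) and closeness,

$$|n'_t-n_t(S)|\le3\Gamma\gamma\,n_t(S^*).$$

Let $C(t)$ maximize $x_C$ among the configurations containing $t$, so that $n_t(S^*)\le2q\Gamma x_{C(t)}$. For each type $t$, reserve $|n'_t-n_t(S)|$ safe knapsacks of the template with configuration $C(t)$, using different knapsacks for different types. The total demand on a configuration $C$ is at most

$$6q\Gamma^3\gamma\,x_C\le\frac{x_C}{32q^2\Gamma}.\tag{3}$$

It can be met, because at least $x'_C/2\ge x_C/4$ such knapsacks are safe.

*Changing slots.* Whenever $n'_t>n_t(S)$, delete one slot of type $t$ from each knapsack reserved for $t$. In a band $b\ge1$, the number of deleted slots equals the total shortage of slots among the other types, because the template matches $S$. Put one new slot of a missing type from that band in each vacated place. For each type $t$ in band $0$ with $n'_t<n_t(S)$, add one new slot of type $t$ to each knapsack reserved for $t$.

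There are now exactly $n_t(S)$ slots of every type $t$. Only reserved knapsacks have changed, and each has at most one new slot. We continue to refer to a knapsack by its configuration before these changes.

*Filling slots.* First fill the old slots of the reserved knapsacks, taking configurations in nondecreasing order of $x_C$. A slot of type $t$ in configuration $C$ receives an unused item of $S$ of type $t$ and weight at most $\theta_{C,t}$.

Such an item exists. By (b) and closeness, $S$ has at least $x_C/(16q)$ eligible items. By (3), the number of slots handled so far, including the current one, is at most

$$\Gamma\cdot2q\cdot\frac{x_C}{32q^2\Gamma}=\frac{x_C}{16q}.$$

Fill all remaining slots with the remaining heavy items, respecting types.

*Bounding loads.* Compare each rounded load with the original template load, which is at most $c_i$. In an unreserved knapsack, each slot gains less than $\eta$, for a total of at most $2q\eta\le\beta$.

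In a reserved knapsack, each old slot holds a rounded weight of at most $\theta_{C,t}$. By safety, the old slots together gain at most $\beta-u$. A new slot either replaces a slot of the same band or lies in band $0$, so it adds at most $u$. The total gain is at most $\beta$. ∎

### 4.3 Group Selection

**Definition 7.** A **signature** assigns to each band a constant element of $\mathbb Z^d\times\mathbb Z_2$. Its value $E(S)$ on a set $S$ is the sum of these elements over the heavy items of $S$.

**Lemma 5.** *Fix $\theta$ and a signature $E$. Given the profile and signature value of each group, a randomized algorithm lists $\tilde O(m^d)$ sets in time $\tilde O(km^d)$. The list contains the empty set. With probability at least $9/10$, it contains a close set $S$ with $E(S)=E(S^*)$ and $p(S)\ge v^*$. A deterministic version always succeeds and takes time $\tilde O(k^2m^d)$.*

The sets are stored as paths in a table. Any $O(1)$ additive quantities, such as those needed in Lemma 3, can be carried along the paths.

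*Proof of Lemma 5:* For an integer $y\ge0$, obtain $[y]_\rho$ by setting all but the leading $\lceil\log_2(1/\rho)\rceil+1$ binary digits to zero. Then $[y]_\rho\le y\le(1+\rho)[y]_\rho$. On $[0,U]$, this rounding takes $O(\rho^{-1}\log U)$ values. We apply it to vectors coordinatewise.

Profiles have $O(1)$ coordinates, each polynomially bounded in $n$. Partition the groups into classes $Q$ according to the value $v_Q=[v(G_l)]_{\gamma/4}$. The number $\Lambda$ of nonempty classes is $\tilde O(1)$. Put

$$\rho=\frac{\gamma}{8\Lambda},\qquad L=\lceil300\gamma^{-2}\ln(20k)\rceil.$$

For each class $Q$ and each power of two $B\le|Q|$, distribute the groups of $Q$ independently and uniformly among $B$ blocks. For an integer $0\le z\le2L$, call a subset of $Q$ *$(B,z)$-regular* if it has between $z$ and $(1+\gamma/4)z$ groups in every block. The profile of such a subset lies between

$$zBv_Q\quad\text{and}\quad(1+\gamma/4)^2zBv_Q.\tag{4}$$

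We claim that, with probability at least $9/10$, every set $S^*\cap Q$ is regular for some pair. Let $h=|S^*\cap Q|$. If $h\le2L$, use the pair $(1,h)$. Otherwise choose $B$ with $L\le h/B\le2L$. By Chernoff's bound, a given block count lies outside $(1\pm\gamma/10)h/B$ with probability at most $2e^{-\gamma^2L/300}\le1/(10k)$. The chosen partitions have at most $k$ blocks in total. If no count lies outside its range, let $z$ be the smallest count in the class. The claim follows from $(1+\gamma/10)/(1-\gamma/10)\le1+\gamma/4$.

The dynamic program processes one class at a time. Between classes, its state is the current signature value and a vector $\lambda$, initially zero. On a class $Q$ it proceeds as follows.

1. It branches over all pairs $(B,z)$.
2. It accepts or rejects each group, block by block. A counter of size $O(L)$ enforces regularity and is reset after each block.
3. It replaces $\lambda$ by $[\lambda+zBv_Q]_\rho$.

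The set $S^*$ has fewer than $2qm$ heavy items. So the integer coordinates of the signature value can be restricted to a known range of size $O(m)$ without excluding any subset of $S^*$. The other parts of the state take $\tilde O(1)$ values. There are $O(k)$ steps, so a path of maximum reward into every state is found in time $\tilde O(km^d)$. List these paths for all reachable final states.

By (4) and induction over the classes, every path that selects a set $S$ and ends with the vector $\lambda$ satisfies

$$\lambda\le v(S)\le(1+\gamma/4)^2(1+\rho)^\Lambda\lambda\le(1+\gamma)\lambda.\tag{5}$$

If $S^*$ is regular in every class, some path selects it. The best path into the same final state selects a set with the same signature value and reward at least $v^*$. This set is close by (5). The final state with $\lambda=0$ gives the empty set.

For the deterministic version, omit the blocks. Count the accepted groups of the current class exactly, and use this count in place of $zB$. This multiplies the time by $O(k)$. ∎

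---

**Algorithm 1: Dynamic programming based approximation algorithm for bi-GMKP**

**Input:** An instance, a constant $\beta\ge1/q$, and a family $\mathcal E$ of $O(1)$ signatures.

**Output:** A set of groups and an assignment of its items.

**Group selection:**

1. For each vector $\theta$ given by Lemma 2 and each $E\in\mathcal E$, compute the list of Lemma 5.
2. Test every listed set with its vector $\theta$, and keep a passing set of maximum reward.

**Item assignment:**

3. Assign the items of that set as in Lemma 3.

---

**Theorem 2.** *Let $d\ge1$ and $\beta\ge1/(d+1)$. With the single signature $E=(N_1,\dots,N_d,0)$, Algorithm 1* (i) *is a $(1,\beta)$-approximation algorithm, and* (ii) *runs in deterministic time $\tilde O(n+k^{O(1)}m^d)$. If $\beta>1/(d+1)$, it runs in deterministic time $\tilde O(n+k^2m^d)$ or randomized time $\tilde O(n+km^d)$.* (iii) *Under SETH, no algorithm with any of these running times achieves a constant below $1/(d+1)$.*

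*Proof of Theorem 2:* (i) The empty set passes, so the algorithm returns a solution. This solution meets the load bound by Lemma 3.

For a suitable $\theta$, Lemma 5 supplies a close set $S$ with $p(S)\ge v^*$ and $N_b(S)=N_b(S^*)$ for $1\le b\le d=q-1$. The heavy weights in the assignment of $S^*$ form a template that matches $S$. By Lemma 4, $S$ passes, so the returned reward is at least $v^*$.

(ii) Sort and sum the weights of each group once. For each $\theta$, all required counts then take time $\tilde O(k)$ by binary search. The bounds follow from Lemmas 2, 3 and 5. Only one vector $\theta$ is needed when $\beta>u$.

(iii) This follows from Theorem 1. ∎

## 5 Special Case of Equal Capacity Knapsacks

Now $q=2d+1$, so a template must match $2d$ band counts. However, any knapsack can take over the contents of any other. This freedom lets $d$ exact counts and one parity bit suffice.

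**Definition 8.** A **pattern** consists of integers $0\le h_{ab}\le2d$ for $1\le a<d\le b\le2d$, together with $h_{dd}\in\{1,2\}$ and $h_{bb}=1$ for $d<b\le2d$. Put $y_b(S)=N_b(S)/h_{bb}$. The signature of the pattern has coordinates

$$2\sum_{b=d}^{2d}y_b(S),\qquad 2N_a(S)-2\sum_{b=d}^{2d}h_{ab}\,y_b(S)\quad(1\le a<d),\qquad N_d(S)\bmod2.\tag{6}$$

These are $d$ integer coordinates and one parity bit, and there are $O(1)$ patterns.

**Lemma 6.** *Suppose capacities are equal and $\theta$ is suitable. For the signature $E$ of some pattern, every close set $S$ with $E(S)=E(S^*)$ is matched by a template.*

*Proof of Lemma 6:* An item of band $b$ weighs more than $b/(2d+1)$. Hence the band indices of the items in a feasible knapsack sum to at most $2d$. Among the bands $d,\dots,2d$, such a knapsack uses at most one. It holds at most two items of band $d$, and at most one item of a higher band.

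For $b\ge d$ with $N_b(S^*)>0$, let $C_b$ maximize $x_C$ among the configurations containing a type of band $b$. Let $h_{ab}$ count the elements of $C_b$ in band $a$. By the previous paragraph, the configurations $C_b$ are distinct, the counts meet the restrictions of Definition 8, and

$$N_b(S^*)\le2\Gamma x_{C_b}.$$

If $N_b(S^*)=0$, put $h_{bb}=1$ and $h_{ab}=0$ for $a<d$. This defines the pattern.

Let $S$ be close with $E(S)=E(S^*)$, and put $\Delta_b=y_b(S)-y_b(S^*)$ for $b\ge d$. The parity coordinate of (6) makes every $\Delta_b$ an integer, and the first coordinate gives $\sum_b\Delta_b=0$. By closeness, $\Delta_b=0$ if $N_b(S^*)=0$. Otherwise

$$|\Delta_b|\le\gamma N_b(S^*)\le2\Gamma\gamma x_{C_b}.\tag{7}$$

Start from the heavy weights in the assignment of $S^*$. For each negative $\Delta_b$, empty $|\Delta_b|$ knapsacks of configuration $C_b$, taking unsafe ones first. For each positive $\Delta_b$, fill $\Delta_b$ of the emptied knapsacks with copies of the contents of a safe knapsack of configuration $C_b$.

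All emptied knapsacks are refilled because $\sum_b\Delta_b=0$. No capacity is exceeded because capacities are equal. At least half of the knapsacks of each configuration remain safe, and (7) gives (2). The result is a template.

In a band $b\ge d$, it has $N_b(S^*)+h_{bb}\Delta_b=N_b(S)$ slots. In a band $1\le a<d$, it has $N_a(S^*)+\sum_bh_{ab}\Delta_b$ slots, which equals $N_a(S)$ by the middle coordinates of (6). So it matches $S$. ∎

**Theorem 3.** *Let $d\ge1$ and $\beta\ge1/(2d+1)$, and suppose capacities are equal. With the signatures of all patterns, Algorithm 1* (i) *is a $(1,\beta)$-approximation algorithm, and* (ii) *runs in deterministic time $\tilde O(n+k^{O(1)}m^d)$. If $\beta>1/(2d+1)$, it runs in deterministic time $\tilde O(n+k^2m^d)$ or randomized time $\tilde O(n+km^d)$.* (iii) *Under SETH, no algorithm with any of these running times achieves a constant below $1/(2d+1)$.*

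*Proof of Theorem 3:* (i) Take a suitable $\theta$ and the pattern of Lemma 6. The set supplied by Lemma 5 has reward at least $v^*$ and is matched by a template, so it passes by Lemma 4. Lemma 3 gives the load bound.

(ii) The analysis is that of Theorem 2, repeated for $O(1)$ signatures.

(iii) This follows from Theorem 1. ∎

**Corollary 1.** *Fix $0<\beta<1$. Let $e=\lceil1/\beta\rceil-1$ in the general case, and $e=\lceil(1-\beta)/(2\beta)\rceil$ for equal capacities. There is a $(1,\beta)$-approximation algorithm with running time $\tilde O(n+k^{O(1)}m^e)$. If $e\ge2$ and SETH holds, there is none with running time $k^{O(1)}(n+m)^{e-\varepsilon}$ for any $\varepsilon>0$.*

*Proof of Corollary 1:* The number $e$ is the least $d$ for which $1/q\le\beta$. Apply Theorem 2 or 3 with $d=e$, and Theorem 1 with $d=e-1$. ∎

## 6 Lower Bound for Knapsack Relaxations

The pseudo-polynomial algorithms of [6] select groups by solving a relaxation with a few knapsack constraints. These constraints are of the kind given by dual feasible functions in bin packing [9]. We now allow arbitrary nonnegative functions and an optimal item assignment. In this section, weights and capacities are rational.

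**Definition 9.** A **relaxation with $r$ constraints** specifies, for each list of capacities, $r$ pairs $(g,b)$ with $g:(0,c_{\max}]\to\mathbb R_{\ge0}$ and $b\in\mathbb R$. Every collection $X$ of items that fits must satisfy $\sum_{w\in X}g(w)\le b$ for each pair. The relaxation has **guarantee** $\beta$ if every collection satisfying all constraints can be assigned with loads at most $c_i+\beta c_{\max}$.

A $(1,\beta)$-approximation algorithm that selects an optimal solution of the relaxation needs this guarantee. If such a collection is the whole instance, the algorithm selects every group.

**Theorem 4.** *Let $d\ge0$. A relaxation with $d+1$ constraints and guarantee $\beta$ satisfies* (i) *$\beta\ge1/(d+1)$, and* (ii) *$\beta\ge1/(2d+1)$ if it is restricted to equal capacities.*

*Proof of Theorem 4:* Suppose $\beta<1/q$, and choose a rational $\sigma>0$ with $\sigma+\beta(q+\sigma)<1$. For a large integer $M$, let $\tau=(M,\dots,M)$. Take the frame $F(\tau)$ and raise every capacity by $\sigma$. Every permitted load is then less than the original capacity plus $1$.

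Put $K=\lceil(d+1)(q+1)/\sigma\rceil$. A collection of $KM$ items of weight $\sigma$ outweighs the total permitted load. Hence some constraint $(g,b)$ has $KM\,g(\sigma)>b$.

On the other hand, $X(\tau)$ fits together with $M$ items of weight $\sigma$. So this constraint has slack at least $Mg(\sigma)>b/K$ at $X(\tau)$, and $g(s_j)\le b/M$ for every $j$. It therefore holds for $X(x)$ whenever $\|x-\tau\|_1\le M/K$.

Each of the other $d$ constraints $(g',b')$ gives a linear form $y\mapsto\sum_jg'(s_j)y_j$ on $\mathbb R^{d+1}$. Choose $y$ in their common kernel with $\|y\|_1=M/(2K)$. Since the functions are nonnegative, both $X(\tau+\lfloor y\rfloor)$ and $X(\tau+\lfloor-y\rfloor)$ satisfy these $d$ constraints. For $M\ge2K(d+1)$, they also satisfy $(g,b)$.

Both collections can therefore be assigned within the permitted loads. Their weights are integers, so they fit in the original frame. Lemma 1 gives $\sum_js_j^a\lfloor\pm y_j\rfloor\le0$, and hence

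$$\Big|\sum_js_j^ay_j\Big|\le\sum_js_j^a\qquad(a=1,\dots,d+1).$$

The $s_j$ are distinct and positive, so the Vandermonde matrix $(s_j^a)$ is invertible. Thus $\|y\|_1$ is bounded independently of $M$, a contradiction. ∎

In particular, the KP and 2mKP relaxations of [6], with guarantees $1$ and $1/2$, are the best possible with one and two constraints in the general case.

For equal capacities, the bound $1/3$ is attained by two of the three constraints of 3mKP. Scale the capacity to $1$ and keep the total weight constraint. Also keep the constraint that counts items above $2/3$ twice and items in $(1/3,2/3]$ once, with right-hand side $2m$. The first kind can be placed singly and the second in pairs. Each remaining item can then be added to a knapsack that is not yet full, and no load exceeds $4/3$.

## 7 Concluding Remarks

Under SETH, the constants $1/2$ and $1/3$ of [6] are exactly the limits for algorithms that are polynomial in the number of groups and truly subquadratic in $n+m$. Each additional factor of $m$ increases the achievable value of $1/\beta$ by one in general, and by two for equal capacities.

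The results determine the exponent of $m$, but not the best dependence on $k$. For $\beta$ strictly between two thresholds, they place the best randomized exponent of the total size $n+m$ between $e$ and $e+1$. At a threshold, our power of $k$ depends on $d$. We also do not claim that Theorem 4 is tight for three or more constraints. Finally, Algorithm 1 has very large hidden constants, so it establishes the thresholds without replacing the methods of [6] in practice.
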